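# Policy Improvement over Static Gains in Distributional LQR Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional LQR describes the whole distribution of the discounted quadratic cost, so that a feedback gain can be chosen by risk rather than by expected cost. We prove a limit on this use of the distribution. Fix a rational discount factor, and minimise either the Conditional Value at Risk (CVaR) at a fixed rational level $\alpha\in(0,1)$ or a mean–variance criterion with a fixed positive rational weight. The return may be exact, or truncated to any fixed number $N\ge4$ of disturbances. Let $n$ be the state dimension and fix $c\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a static gain that achieves even a $2^{-n^{1-c}}$ fraction of the best improvement that static gains offer over the risk-neutral Riccati gain. For polynomially bounded and conditioned data, every inverse-polynomial fraction is ruled out. The hard systems are known, stable, fully observed and driven by Gaussian noise, and the gain is unconstrained. We also construct systems with $2^{\Omega(n/\log n)}$ local minimisers that are all worse than the Riccati gain.

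## 1 Introduction

A return distribution is useful for two tasks: evaluating a given policy, and finding a better one under a criterion other than the mean. Wang et al. (2023) address both for the discounted linear quadratic regulator (LQR). They express the random return as a series in the disturbances and approximate it by keeping the first $N$ of them. They then minimise the CVaR of the truncated return over static gains with a policy gradient method. On a scalar system, the method moves away from the risk-neutral gain as the risk level is lowered. Its convergence analysis is left open.

There is reason to hope for a strong guarantee. Classical LQR is also nonconvex in the gain, yet policy gradient finds its global optimum with polynomial complexity (Fazel et al., 2018). A much weaker guarantee would be to start from the Riccati gain and recover some fraction of the available reduction in risk. In this paper, we show that even this is impossible in the worst case, unless $\mathrm P=\mathrm{NP}$. The results hold for CVaR and mean–variance with fixed rational parameters, for the exact return and for every fixed truncation $N\ge4$.

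1. We show that risk-averse LQR with Gaussian noise and full state feedback can reproduce, to any prescribed accuracy, an optimisation problem containing arbitrary linear functionals of the square and the cube of a matrix (Theorem 1).
2. We encode independent sets in this matrix problem (Theorem 2). It follows that recovering a $2^{-n^{1-c}}$ fraction of the optimal improvement is NP-hard, as is recovering an $n^{-c}$ fraction on polynomially conditioned instances (Theorem 3). This includes the values $\gamma=0.6$, $\alpha=0.4$, $N=10$ used by Wang et al. (2023), when the dimension is allowed to grow.
3. Without any complexity assumption, we exhibit $2^{\Omega(n/\log n)}$ spurious local minimisers. In the same examples, continuous descent from the Riccati gain misses almost all of the available improvement (Theorem 4).

**Related Work:** Wang et al. (2024) and Teng et al. (2025) develop policy evaluation in distributional LQR further. The closest work on optimisation is Teng et al. (2026). They compute the variance of the return and prove convergence to stationarity for a penalised mean–variance objective, starting from the Riccati gain. They note that the usual gradient dominance argument is unavailable. Our results show that no other method has a polynomial global guarantee for the mean–variance problem, unless $\mathrm P=\mathrm{NP}$. Tractable risk-aware designs use other objectives, such as an upper bound on CVaR (Chapman and Lessard, 2021) or a constraint on predictive variance (Tsiamis et al., 2021; Zhao et al., 2023).

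For finite Markov decision processes, mean–variance optimisation is NP-hard (Mannor and Tsitsiklis, 2011), and Markov coherent risk objectives can have spurious local minima (Huang et al., 2021). These results do not cover linear Gaussian systems. In linear control, hardness is known for gains with bounded entries (Blondel and Tsitsiklis, 1997) and for static output feedback stabilisation (Löfberg, 2026; Ahmadi et al., 2026). In our instances the whole state is measured, the gain is free, and the zero gain is both stabilising and optimal in expectation. The difficulty therefore comes from risk aversion. We know of no earlier hardness result for this problem.

The proofs use three familiar ideas. A variance is discounted by $\gamma^2$ where a mean is discounted by $\gamma$ (Sobel, 1982; Teng et al., 2026). Quantile-based risk measures can be expanded under small perturbations (Gouriéroux et al., 2000). Graphs can be represented by orthogonality relations among vectors (Lovász, 1979).

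## 2 Problem Statement

Consider the system
$$x_{t+1}=Ax_t+Bu_t+v_t,\qquad x_0=x,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and independent disturbances $v_t\sim\mathcal N(0,\Sigma)$. An *instance* is a tuple $(A,B,Q,R,\Sigma,x)$ with rational entries and $Q,R,\Sigma\succ0$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product.

### 2.1 Distributional LQR

Under $u_t=Kx_t$, the closed-loop matrix is $A_K=A+BK$ and the random return is
$$G^K=\sum_{t\ge0}\gamma^t\left(x_t^TQx_t+u_t^TRu_t\right).$$
Let $G_N^K$ be the same sum with $v_t$ replaced by zero for $t\ge N$, and let $G^K_\infty=G^K$. This is the approximation of Wang et al. (2023). To see this, telescope $\gamma^tx_t^TPx_t$, where $P=Q+K^TRK+\gamma A_K^TPA_K$.

The mean of $G_N^K$ is finite exactly when $A_K$ has spectral radius below $\gamma^{-1/2}$. We call such gains *admissible*. The *Riccati gain* $K^*$ is the minimiser of $\mathbb E[G^K]$.

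### 2.2 Risk-Averse Policy Improvement

Throughout, fix a rational $\gamma\in(0,1)$, a truncation level $N\in\{4,5,\dots\}\cup\{\infty\}$, and one of the criteria
$$\mathcal R[Y]=\mathrm{CVaR}_\alpha[Y]\qquad\text{or}\qquad\mathcal R[Y]=\mathbb E[Y]+\lambda\operatorname{Var}[Y],$$
with rational $\alpha\in(0,1)$ or $\lambda>0$. Unless stated otherwise, constants $C$ and $O(1)$ depend only on these choices, and may change from line to line. We use the standard representations (Rockafellar and Uryasev, 2000; Shapiro et al., 2009)
$$\mathrm{CVaR}_\alpha[Y]=\min_q\left\{q+\alpha^{-1}\mathbb E(Y-q)_+\right\}=\max\left\{\mathbb E[\varphi Y]:0\le\varphi\le\alpha^{-1},\ \mathbb E\varphi=1\right\}.\tag{1}$$
If $\mathbb P(Y>q)=\alpha$, they are attained at $q$ and at $\varphi=\alpha^{-1}\mathbf 1\{Y>q\}$.

Set $\mathcal C(K)=\mathcal R[G_N^K]$ for admissible gains, and $\mathcal C(K)=+\infty$ otherwise. The improvement of a gain and the optimal improvement are
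$$\Delta(K)=\mathcal C(K^*)-\mathcal C(K),\qquad\Delta^*=\sup_K\Delta(K).$$

An instance is *$L$-regular* if $\|A\|\le\frac12$, $\|B\|=1$, $K^*=0$, $|x|\le L$, and the eigenvalues of $Q,R,\Sigma$ lie in $[1/L,L]$. On such instances, stabilisation and risk-neutral control are trivial. We ask what fraction of $\Delta^*$ can be recovered efficiently.

## 3 Main Results

### 3.1 Embedding a Matrix Problem in Risk-Averse LQR

Given $T_2,T_3\in\mathbb R^{p\times p}$, define
$$\Psi(X)=\sum_{m\ge1}\gamma^m\|X^m\|_F^2-\operatorname{tr}(T_2X^2)-\operatorname{tr}(T_3X^3),\qquad X\in\mathbb R^{p\times p},\tag{2}$$
where the value $+\infty$ is allowed. The sum is an ordinary LQR cost. We obtain the two traces from risk aversion.

A delay line in the plant produces a reference signal, and the risk criterion rewards inputs that follow it. A full-state controller could simply read the reference from the delay line, so we mask the line with noise of amplitude $\gamma^{-d}$ that arrives $d$ steps late. Its contribution at discount $\gamma$, which the controller pays for reading the line, is very large. Its effect on the reward, which is discounted by $\gamma^2$, is very small.

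**Theorem 1.** *There is a constant $\tau_0$ with the following property. Let $T_2,T_3$ be rational and let $\tau\ge\max\{\tau_0,p,\|T_2\|_F,\|T_3\|_F\}$ be an integer. In time polynomial in the bit length of $(T_2,T_3,\tau)$, one can construct a $\tau^{O(1)}$-regular instance with $p$ inputs and $p\le n=O(p\log\tau)$ states, and a number $\Lambda\ge\tau^{-O(1)}$, such that the following hold. Write $K=[X,K']$ with $X\in\mathbb R^{p\times p}$.*

*(a) The matrices $A_K$ and $X$ have the same nonzero eigenvalues.*

*(b) Every gain satisfies $(\mathcal C(K)-\mathcal C(0))/\Lambda\ge\min\{\Psi(X),1\}-1/\tau$.*

*(c) If $K'=0$ and $\|X\|\le\frac12$, then $\|A_K\|\le\frac12$ and $(\mathcal C(K)-\mathcal C(0))/\Lambda\le\Psi(X)+1/\tau$.*

**Proof.** *Step 1: the system.* Let $d\ge4$ be the least integer with $\gamma^{d/2}\le\tau^{-7}$, and let $a=\lceil\tau^{10}\gamma^{-4d}\rceil$. Let $\mu$ be a negative integer power of $\tau$, to be fixed in Step 2. Define
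$$c_N=\sum_{0\le t<N}\gamma^{t+1},\qquad\omega_m=\sum_{m\le t<N}\gamma^{2t+2}.$$
Put $Y_m=(c_N/\omega_m)T_m^T$ for $m=2,3$, and $Y_m=0$ otherwise. Since $N\ge4$, we have $\omega_2,\omega_3>0$ and $\|Y_m\|_F\le C\tau$.

The criterion enters the construction as follows.

- For CVaR, let $\Phi$ be the standard normal distribution function and let $\kappa=\Phi'(\Phi^{-1}(\alpha))/\alpha$. Choose an integer $M$ with $|M-4\kappa a^3|\le1$. This needs $O(\log\tau)$ bits of $\kappa$, which Taylor series and bisection provide in polynomial time.
- For mean–variance, put $M=0$. We prove the result for the variance weight $1/(8a^3)$. Multiplying $Q$, $R$ and $\Lambda$ by $1/(8a^3\lambda)$ then gives it for the prescribed weight $\lambda$.

The state consists of $s,h,y^0,\dots,y^d\in\mathbb R^p$ and $g\in\mathbb R^2$, in this order. With independent standard Gaussian vectors $\eta_t,\zeta_t,\xi_t,\chi_t^j,\theta_t$, the dynamics are
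$$\begin{aligned}
s_{t+1}&=u_t+\eta_t, & h_{t+1}&=\zeta_t,\\
y^j_{t+1}&=y_t^{j+1}+Y_j\eta_t+\mu\chi_t^j\quad(0\le j<d), & y^d_{t+1}&=\gamma^{-d}\xi_t,\\
g_{t+1}&=(g_{t,2}/2,\,0)^T+\theta_t.
\end{aligned}$$
All blocks start at zero except $g_0=(0,M/(\gamma\mu))^T$. The stage cost is
$$|s_t+ah_t|^2+a^2|y_t^0-h_t|^2+\mu\left(|x_t|^2+|u_t|^2\right).\tag{3}$$

The input $u_t$ enters only $s_{t+1}$. Hence the expected return is a constant plus a positive multiple of $\sum_t\gamma^t\mathbb E|u_t|^2$, and $K^*=0$. The matrix $A_K$ is block triangular, with diagonal blocks $X$ and a nilpotent matrix, which proves (a).

We output the instance in the coordinates where $y^j$ is replaced by $2^jy^j$. Then $\|A\|=\frac12$, and the norm bound in (c) holds. The map from the standard Gaussian vectors to $v_t$ is triangular, and both it and its inverse have norm at most $\tau^{O(1)}$. So the instance is $\tau^{O(1)}$-regular. The change of coordinates affects neither $X$ nor the return, and we continue in the original coordinates.

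*Step 2: linearising the risk.* Let $K$ be admissible, since otherwise (b) is trivial. Put $w_t=(\eta_t,\zeta_t,\xi_t)$, with all noises set to zero outside $0\le t<N$. Every signal is the sum of a linear function of $w$, which we mark by a bar, and an affine function of the other noises. In particular,
$$\bar y^0_{t+1}=Y_2\eta_{t-2}+Y_3\eta_{t-3}+\gamma^{-d}\xi_{t-d}.\tag{4}$$
Evaluate the first two terms of (3) on the barred signals. Their discounted sum is $Z+D$, where $D=D_0+2aV$ and
$$Z=\sum_{t\ge0}\gamma^{t+1}\left(|\eta_t+a\zeta_t|^2+a^2|\bar y^0_{t+1}-\zeta_t|^2\right),$$
$$D_0=\sum_{t\ge0}\gamma^{t+1}\left(|\bar u_t|^2+2\bar u_t^T\eta_t\right),\qquad V=\sum_{t\ge0}\gamma^{t+1}\bar u_t^T\zeta_t.$$
The variable $Z$ does not depend on $K$. With $\theta$ the first coordinate of $\theta_0$, we also have
$$\mu\sum_t\gamma^t|g_t|^2=c_0+M\theta+\mu\sum_t\gamma^t|g_t-\mathbb Eg_t|^2,\tag{5}$$
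where $c_0$ is deterministic and vanishes when $M=0$. Let $\mathcal R_0=\mathcal R[c_0+M\theta+Z]$.

By Minkowski's inequality, the $L^4$ norm of a sum of squares of centred Gaussian variables is at most a constant times its mean. Thus $Z^\circ=(Z-\mathbb EZ)/(4a^3)$ satisfies
$$\|Z^\circ\|_{L^4}\le C\,\mathbb EZ/a^3\le C\sigma,\qquad\sigma:=\tau^2\gamma^{-2d}/a.$$
The choice of $a$ gives $a^{-3}\le\sigma\le a\sigma^2\le\tau^{-6}$.

For CVaR, choose $q$ with $\mathbb P(M\theta+Z>q)=\alpha$ and put $\varphi=\alpha^{-1}\mathbf 1\{M\theta+Z>q\}$. For mean–variance, put $\varphi=1+Z^\circ$, which is nonnegative because $Z\ge0$ and $\mathbb EZ\le4a^3$. In both cases $\varphi$ has mean one, is even in $w$, and satisfies
$$\mathbb E[\varphi\mid w]=1+Z^\circ+r,\qquad\|r\|_{L^2}\le C\sigma^2.\tag{6}$$

For mean–variance, $r=0$. For CVaR, the conditional expectation is $\alpha^{-1}\Phi(q'+Z')$, where $q'=(\mathbb EZ-q)/M$ and $Z'=(Z-\mathbb EZ)/M$. Since $\Phi''$ is bounded, taking expectations gives $\alpha=\Phi(q')+O(\sigma^2)$, so $q'=\Phi^{-1}(\alpha)+O(\sigma^2)$. Taylor's formula at $\Phi^{-1}(\alpha)$ now gives $1+\kappa Z'$ with an $L^2$ error of order $\sigma^2$. Finally, $\kappa Z'=(1+O(a^{-3}))Z^\circ$, which proves (6).

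We next show that
$$\mathcal C(K)\ge\mathcal R_0+\mathbb E[\varphi D]\qquad\text{for all admissible }K.\tag{7}$$
In the first two terms of (3), the cross terms between the barred and the remaining parts are odd in $w$. They therefore have zero expectation against $\varphi$. Dropping nonnegative terms and using (5), we get
$$\mathbb E[\varphi G_N^K]\ge\mathbb E[\varphi(c_0+M\theta+Z+D)].$$
For CVaR, (7) follows from (1). For mean–variance, the inequality $\operatorname{Var}Y\ge2\operatorname{Cov}(Y,Z)-\operatorname{Var}Z$ gives $\mathcal R[Y]\ge\mathcal R[Z]+\mathbb E[\varphi(Y-Z)]$, and (7) follows again.

In the other direction, we claim that
$$\mathcal C([X,0])\le\mathcal R_0+\mathbb E[\varphi D]+C\tau^{-2}\qquad\text{if }\|X\|\le\tfrac12.\tag{8}$$
For these gains, $s=\bar s$ and $u=\bar u$. Hence $G_N^K$ differs from $c_0+M\theta+Z+D$ by at most $\mu\tau^C$ in $L^2$, with $C$ independent of $\mu$. Fix $\mu=\tau^{-O(1)}$ so that this changes the criterion by at most $\tau^{-2}$. Moreover,
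$$\mathcal R[c_0+M\theta+Z+D]\le\mathcal R_0+\mathbb E[\varphi D]+Ca^{-3}\mathbb E[D^2].$$
For mean–variance, this follows by expanding the variance. For CVaR, use the same $q$ in (1), condition on $w$, and note that $t\mapsto\mathbb E(M\theta+t)_+$ has first derivative $\Phi(t/M)$ and second derivative at most $1/M$. Since $\mathbb E[D^2]\le Ca^2\tau^2$, we obtain (8).

At $K=0$ we have $D=0$, so (7) and (8) give
$$|\mathcal C(0)-\mathcal R_0|\le C\tau^{-2}.\tag{9}$$

*Step 3: evaluating the linear term.* Write $\bar u_t=\sum_{m\ge1}U_mw_{t-m}$, where $U_m=[U_m^\eta,U_m^\zeta,U_m^\xi]$ is the closed-loop impulse response. For a matrix power series $U=\sum_mU_mz^m$, let $\|U\|_\gamma^2=\sum_m\gamma^m\|U_m\|_F^2$. Then
$$\mathbb ED_0=c_N\|U\|_\gamma^2,\quad\|D_0\|_{L^2}\le C(1+\|U\|_\gamma^2),\quad\mathbb EV=0,\quad\|V\|_{L^2}\le C\|U\|_\gamma.$$
By (6),
$$\mathbb E[\varphi D]=c_N\|U\|_\gamma^2+\frac{\mathbb E[ZV]}{2a^2}+O\left((\sigma+a\sigma^2)(1+\|U\|_\gamma^2)\right).$$

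The variable $V$ is a linear combination of products of a coordinate of $\zeta_t$ with a coordinate of an earlier $w_{t'}$. Each such product is orthogonal to constants and to every other quadratic monomial. In $Z$, these products occur only in the terms $-2a^2\gamma^{t+1}\zeta_t^T\bar y^0_{t+1}$. Using (4), we find
$$\begin{aligned}
-\frac{\mathbb E[ZV]}{2a^2}&=\sum_{0\le t<N}\gamma^{2t+2}\,\mathbb E[\bar u_t^T\bar y_{t+1}^0]\\
&=c_N\operatorname{tr}(T_2U_2^\eta)+c_N\operatorname{tr}(T_3U_3^\eta)+\omega_d\gamma^{-d}\operatorname{tr}U_d^\xi.
\end{aligned}$$
As $\omega_d\le C\gamma^{2d}$, the last term has absolute value at most $C\sqrt p\,\gamma^{d/2}\|U\|_\gamma$. Therefore
$$\left|\mathbb E[\varphi D]/c_N-\mathcal H(U)\right|\le C\tau^{-6}(1+\|U\|_\gamma^2),\tag{10}$$
where $\mathcal H(U)=\|U\|_\gamma^2-\operatorname{tr}(T_2U_2^\eta)-\operatorname{tr}(T_3U_3^\eta)$.

Set $\Lambda=c_N$. For the gains in (c), we have $U_m=[X^m,0,0]$, so $\mathcal H(U)=\Psi(X)$ and $\|U\|_\gamma^2\le p$. Thus (8)–(10) prove (c) when $\tau_0$ is large.

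*Step 4: reading the delay line does not help.* We have $\mathcal H(U)\ge\|U\|_\gamma^2-C\tau\|U\|_\gamma$. If $\|U\|_\gamma$ exceeds a large constant times $\tau$, then (10) gives $\mathbb E[\varphi D]/c_N\ge1$, and (b) follows from (7) and (9). So assume $\|U\|_\gamma\le C\tau$.

Let $K_j$ be the block of $K$ acting on $y^j$. With $z$ the unit delay, the closed-loop equations in the $\xi$ and $\eta$ channels are
$$(I-zX)U^\xi=\gamma^{-d}\sum_{j=0}^dK_jz^{d-j+1},\qquad(I-zX)(I+U^\eta)=I+f,\tag{11}$$
where $f=\sum_{m=2}^3\sum_{j=0}^mK_jY_mz^{m-j+1}$. The first identity implies
$$\|K_j\|_F\le\gamma^{(d-1)/2}(1+\|X\|)\|U\|_\gamma\le C\tau^{-6}(1+\|X\|).$$
Let $|f|_1$ be the sum of the spectral norms of the coefficients of $f$. Then $|f|_1\le C\tau^{-5}(1+\|X\|)$. The coefficient of $z$ in the second identity gives $\|X\|\le C\tau+|f|_1$. Together these yield $\|X\|\le C\tau$ and $|f|_1\le C\tau^{-4}$.

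The second identity also reads $(I-zX)^{-1}=(I+U^\eta)(I+f)^{-1}$. Multiplication by $f$ has norm at most $|f|_1$ with respect to $\|\cdot\|_\gamma$. The Neumann series therefore gives
$$\Big\|\sum_{m\ge1}X^mz^m-U^\eta\Big\|_\gamma\le2|f|_1\,\|I+U^\eta\|_\gamma\le C\tau^{-3}.$$
Since $\|U\|_\gamma\ge\|U^\eta\|_\gamma$, it follows that $\mathcal H(U)\ge\Psi(X)-C\tau^{-2}$. With (7), (9) and (10), this proves (b). $\blacksquare$

### 3.2 Encoding Independent Sets

We now choose $T_2,T_3$ so that $\Psi$ has one well for each independent set of a graph. Take a simple graph on $\{1,\dots,\nu\}$ with maximum degree at most three, and an integer $2\le k\le\nu$.

Use one coordinate for each vertex, listed first, one for each edge, and $3-\deg(i)$ private coordinates for each vertex $i$. This gives $\nu\le p\le4\nu$ coordinates, with standard basis $e_1,\dots,e_p$. Let $\psi_i\in\mathbb R^p$ have entry $\frac12$ on the four coordinates associated with $i$, and zero elsewhere. These are unit vectors. For $i\ne j$, the product $\psi_i^T\psi_j$ is $\frac14$ if $i$ and $j$ are adjacent, and zero otherwise. Define
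$$\beta_i=1+\frac{i}{4\nu^2},\qquad E=2\sum_{i\le\nu}\beta_i\psi_ie_i^T,\qquad F=4\sum_{i,j\le\nu}\operatorname{sign}(j-i)\,e_ie_j^T.$$
Then $E\psi_i=\beta_i\psi_i$, and $Ee_j=0$ for $j>\nu$. The matrix $F$ is skew-symmetric, with $\psi_i^TF\psi_j=\operatorname{sign}(j-i)$.

For a symmetric matrix $S$ and an independent set $J$, put
$$\Theta(S)=(k-\tfrac32)\|S\|_F^2-\operatorname{tr}(SF^TSF),\qquad S_J=\sum_{i\in J}\beta_i\psi_i\psi_i^T.$$
The vectors $\psi_i$, $i\in J$, are orthonormal, so
$$\Theta_J:=\Theta(S_J)=\sum_{i\in J}\beta_i\Big[(k-\tfrac32)\beta_i-\sum_{j\in J\setminus\{i\}}\beta_j\Big].$$
Using $1\le\beta_i\le1+1/(4\nu)$ in each bracket, we obtain $\Theta_J\le2\nu^2$ and
$$\Theta_\emptyset=0,\qquad\Theta_J\ge\tfrac14\ \text{ if }0<|J|<k,\qquad\Theta_J\le-\tfrac14\ \text{ if }|J|=k.\tag{12}$$

For a small rational $\varepsilon>0$, let $b=\varepsilon^3$, $\Gamma=\gamma\varepsilon^2b^4$ and $H=(k-\frac32)I+F^TF$. In (2), take
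$$T_2=\gamma I-\gamma^2b^2E^TE-2\gamma\varepsilon bF-\gamma\varepsilon^2b^2H,\qquad T_3=2\gamma^2bE.\tag{13}$$

**Theorem 2.** *For every sufficiently large constant $c_1$, the following hold whenever $\delta:=\nu^{c_1}\varepsilon^{1/3}\le\frac1{16}$.*

*(a) For each independent set $J$, there is a matrix $X_J$ with $\|X_J/b-S_J\|_F\le\delta$ and $\Psi(X_J)\le\Gamma(\Theta_J+\delta)$.*

*(b) If $\Psi(X)\le3\nu^2\Gamma$, there is an independent set $J$ with $\|X/b-S_J\|_F\le\delta$ and $\Psi(X)\ge\Gamma(\Theta_J-\delta)$.*

**Proof.** Write $O_*(t)$ for a quantity of norm at most $\nu^Ct$, where $C$ is independent of the graph, $k$, $\varepsilon$ and $c_1$. By increasing $c_1$, we may assume that $\varepsilon$ is below any fixed negative power of $\nu$.

*Step 1: expansion.* Let $X=bS+b^2W$, with $S$ symmetric, $W$ skew-symmetric and both $O_*(1)$. The terms with $m\ge3$ in the sum in (2) total $O_*(b^6)$. We also have
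$$\|X\|_F^2-\operatorname{tr}X^2=2b^4\|W\|_F^2,\qquad\operatorname{tr}(FX^2)=-b^3\langle FS+SF,W\rangle,$$
$$\|X^2\|_F^2-2b\operatorname{tr}(EX^3)+b^2\operatorname{tr}(E^TEX^2)=b^4\|(S-E)S\|_F^2+O_*(b^5),$$
$$\operatorname{tr}(HS^2)-\tfrac12\|FS+SF\|_F^2=\Theta(S).$$
Substituting (13) and completing the square in $W$ gives
$$\frac{\Psi(X)}{b^4}=2\gamma\left\|W-\tfrac\varepsilon2(FS+SF)\right\|_F^2+\gamma^2\|(S-E)S\|_F^2+\gamma\varepsilon^2\Theta(S)+O_*(b).\tag{14}$$
For independent $J$, we have $(S_J-E)S_J=0$. Choosing $S=S_J$ and $W=\frac\varepsilon2(FS_J+S_JF)$ proves (a).

*Step 2: localisation.* Suppose that $\Psi(X)\le3\nu^2\Gamma$, so that $\Psi(X)\le b^4$. Let $X_a=(X-X^T)/2$ and $r^2=\|X_a\|_F^2+\|X^2\|_F^2$. Then
$$\|X\|_F^2=2\|X_a\|_F^2+\operatorname{tr}X^2\le2r^2+\sqrt p\,r.$$
Both $\operatorname{tr}(FX^2)$ and $\operatorname{tr}(EX^3)$ are $O_*(r\|X\|_F)$. Dropping the terms with $m\ge3$ from the sum in (2), we get
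$$\gamma^2r^2\le b^4+O_*\left(b^2r+br^2+br^{3/2}\right).$$
The term in $br^2$ can be absorbed on the left, and then $r=O_*(b^2)$. Hence $X=O_*(b)$ and $X_a=O_*(b^2)$. So $X$ has the form assumed in Step 1, and (14) yields
$$\varrho:=\|(S-E)S\|_F=O_*(\varepsilon).$$

*Step 3: rounding.* For an orthonormal system of eigenpairs $(\ell_j,o_j)$ of $S$,
$$\varrho^2=\sum_j\ell_j^2\,|(\ell_jI-E)o_j|^2.$$
Discard the pairs with $|\ell_j|\le\varepsilon^{1/3}$. This changes $S$ by $O_*(\varepsilon^{1/3})$. Each remaining pair $(\ell,o)$ satisfies $(\ell I-E)o=O_*(\varepsilon^{2/3})$.

The vectors $\psi_1,\dots,\psi_\nu,e_{\nu+1},\dots,e_p$ form an eigenbasis of $E$. For a zero–one matrix $\Pi$, the basis matrix and its inverse are
$$\begin{bmatrix}I/2&0\\ \Pi/2&I\end{bmatrix},\qquad\begin{bmatrix}2I&0\\-\Pi&I\end{bmatrix},$$
and both are $O_*(1)$. Let $t_1,\dots,t_p$ be the coordinates of $o$ in this basis, and put $\beta_j=0$ for $j>\nu$. Then $(\ell-\beta_j)t_j=O_*(\varepsilon^{2/3})$ for all $j$.

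Some $|t_i|$ is at least $\nu^{-C}$, so $\ell=\beta_i+O_*(\varepsilon^{2/3})$. Since $|\ell|>\varepsilon^{1/3}$, we must have $i\le\nu$. All other $\beta_j$ differ from $\beta_i$ by at least $1/(4\nu^2)$. Thus $t_j=O_*(\varepsilon^{2/3})$ for $j\ne i$, and $o=\pm\psi_i+O_*(\varepsilon^{2/3})$.

The remaining eigenvectors are mutually orthogonal, whereas $\psi_i^T\psi_j\ge\frac14$ for equal or adjacent vertices. Their indices are therefore distinct and form an independent set $J$. We conclude that $S=S_J+O_*(\varepsilon^{1/3})$ and $\Theta(S)=\Theta_J+O_*(\varepsilon^{1/3})$. Dropping the two squares in (14) proves (b). $\blacksquare$

### 3.3 Hardness of Improving on the Riccati Gain

Apply Theorem 1 to (13) with $\tau=\lceil1/(\varepsilon\Gamma)\rceil$. Its hypotheses hold when $c_1$ is large. The resulting instance is $(1/\varepsilon)^{O(1)}$-regular, and $\nu\le n=O(\nu\log(1/\varepsilon))$. Normalise its objective as
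$$\mathcal J(K)=\frac{\mathcal C(K)-\mathcal C(0)}{\Lambda\Gamma}=-\frac{\Delta(K)}{\Lambda\Gamma}.$$
We have $1/(\tau\Gamma)\le\delta$, $3\nu^2\Gamma<1$ and $\|X_J\|\le2b\le\frac12$. The two theorems therefore give
$$\mathcal J([X_J,0])\le\Theta_J+2\delta\quad\text{for every independent set }J.\tag{15}$$
They also show that each gain with $\mathcal J(K)\le2\nu^2+1$ has an independent set $J$ such that
$$\|X/b-S_J\|_F\le\delta,\qquad\mathcal J(K)\ge\Theta_J-2\delta.\tag{16}$$

**Theorem 3.** *Fix $\gamma$, $N$ and $\mathcal R$ as in Section 2.2, and assume $\mathrm P\ne\mathrm{NP}$.*

*(a) For every $c>0$ there is $c'>0$ such that no polynomial-time algorithm returns a gain with $\Delta(K)\ge n^{-c}\Delta^*$ on all $n^{c'}$-regular instances with $\Delta^*\ge n^{-c'}$.*

*(b) For every $c\in(0,1)$, no polynomial-time algorithm returns a gain with $\Delta(K)\ge2^{-n^{1-c}}\Delta^*$ on all instances with $\|A\|\le\frac12$, $K^*=0$ and $\Delta^*>0$.*

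*(c) No algorithm returns a gain with $\mathcal C(K)\le(1+\epsilon_0)\inf\mathcal C$ for all $L$-regular instances and all $\epsilon_0>0$, in time polynomial in the input length, $L$ and $1/\epsilon_0$.*

**Proof.** It is NP-complete to decide whether a graph of maximum degree three has an independent set of size $k$. This is the complementary form of the vertex cover result of Garey et al. (1976). We may assume that $k\ge2$ and that $\nu$ is large.

Suppose that such a set exists. By (12) and (15),
$$\Delta^*\ge\Lambda\Gamma/8.\tag{17}$$
Any gain with $\Delta(K)>16\delta\Delta^*$ then has $\mathcal J(K)<-2\delta$. Its set $J$ in (16) satisfies $\Theta_J<0$, so $|J|\ge k$ by (12). For $i\le\nu$, the entry $(S_J)_{ii}$ is $\beta_i/4$ if $i\in J$, and zero otherwise. The set can thus be read from the gain:
$$J=\{i\le\nu:X_{ii}>b/8\}.$$

An algorithm that guarantees a fraction larger than $16\delta$ therefore decides the graph problem. We run it for its allotted time, and accept if it returns a gain for which this set is independent and has at least $k$ elements. If no independent set of size $k$ exists, the test cannot accept.

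For (a), take $\varepsilon=\nu^{-j}$ with a fixed integer $j>3(c_1+2c)$. Then $n=O(j\nu\log\nu)$, and $16\delta<n^{-c}$ for large $\nu$. The regularity parameter and $8/(\Lambda\Gamma)$ are at most $n^{c'}$ for a suitable $c'$.

For (b), take $\varepsilon=2^{-\nu^j}$ with a fixed integer $j>1/c$. The construction still takes polynomial time, and $n=O(\nu^{j+1})$. Hence $n^{1-c}=o(\nu^j)$, and $16\delta<2^{-n^{1-c}}$ for large $\nu$.

For (c), use the instances from (a) with $c=1$. Regularity implies $0<\inf\mathcal C\le\mathcal C(0)\le n^{O(1)}$. By (17), an inverse-polynomial $\epsilon_0$ then gives $\Delta(K)\ge\Delta^*/2$ whenever an independent set of size $k$ exists. $\blacksquare$

**Remark 1.** The gains in (15) satisfy $\|A_K\|\le\frac12$, while (16) places no restriction on the gain. Theorem 3 is therefore unchanged if optimisation is restricted to stabilising gains, or to gains with $\|A_K\|<1$ as in the approximation theorem of Wang et al. (2023). Since the extracted set is checked, the theorem also holds for randomised algorithms with success probability $2/3$, provided $\mathrm{RP}\ne\mathrm{NP}$.

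**Remark 2.** Parts (a) and (b) concern the improvement, which is a small part of the total cost in our instances. They do not exclude constant-factor approximation of the objective itself. Indeed, $\mathbb EY\le\mathrm{CVaR}_\alpha[Y]\le\mathbb EY/\alpha$ for $Y\ge0$, so the Riccati gain is a $1/\alpha$-approximation for the CVaR of the exact return.

## 4 Application to Risk-Averse Policy Gradient

By Theorem 3 and Remark 1, risk-averse policy gradient cannot have a global guarantee with polynomial total running time unless $\mathrm{RP}=\mathrm{NP}$. This is so for any efficient choice of step sizes, smoothing and restarts. The construction also gives an unconditional obstacle to local search.

**Theorem 4.** *Fix $\gamma$, $N$ and $\mathcal R$ as in Section 2.2, and let $c>0$. For all large $\nu$, there is an $n^{O(1)}$-regular instance with $\nu\le n=O(\nu\log\nu)$ and $\Delta^*\ge n^{-O(1)}$, where the constants may depend on $c$, such that the following hold.*

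*(a) The objective $\mathcal C$ has at least $2^\nu-2$ stabilising local minimisers, each strictly worse than the Riccati gain.*

*(b) On any continuous path of gains that starts at $K^*$ and satisfies $\mathcal C(K)\le\mathcal C(K^*)$ throughout, every gain has $\Delta(K)\le n^{-c}\Delta^*$.*

**Proof.** Take the graph with no edges, let $k=\nu$, and choose $\varepsilon$ as in the proof of Theorem 3(a). All $2^\nu$ vertex sets are independent, and (17) holds. Define
$$\mathcal K_J=\left\{[X,K']:\|X/b-S_J\|_F\le\tfrac13\right\}.$$
These closed sets are disjoint, because $\|S_J-S_{J'}\|_F\ge1$ for $J\ne J'$. Their elements satisfy $\|X\|\le2b<1$, so they are stabilising by Theorem 1(a).

On stabilising gains, $G_N^K$ depends continuously on $K$ in $L^2$, so $\mathcal C$ is continuous. It is also coercive, since
$$\mathcal C(K)\ge\mathbb E[G_N^K]\ge\gamma\,\mathbb E[u_1^TRu_1]\ge\gamma\lambda_{\min}(R)\lambda_{\min}(\Sigma)\|K\|_F^2.$$
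Thus $\mathcal C$ attains its minimum over $\mathcal K_J$ at some gain $K_J$. By (15), $\mathcal J(K_J)\le2\nu^2+1$, so (16) applies. By disjointness, the set it supplies is $J$ itself. Since $\delta<\frac13$, the gain $K_J$ is interior to $\mathcal K_J$ and is a local minimiser of $\mathcal C$. For $0<|J|<\nu$, (12) and (16) give $\mathcal J(K_J)\ge\frac18$, which proves (a).

By (16), the sets $\mathcal K_J$ cover $\{K:\mathcal J(K)\le0\}$. A path as in (b) starts in $\mathcal K_\emptyset$ and, being connected, stays there. On this path, (16) and (17) give
$$\Delta(K)\le2\delta\Lambda\Gamma\le16\delta\Delta^*\le n^{-c}\Delta^*.\qquad\blacksquare$$

## 5 Conclusions

An explicit return distribution does not make risk-averse design over static gains tractable. For fixed rational CVaR or mean–variance parameters, it is NP-hard to recover even a very small fraction of the best improvement over the Riccati gain. This holds for the exact return and for each fixed truncation $N\ge4$. Polynomial global guarantees must therefore restrict the systems or change the problem, unless $\mathrm P=\mathrm{NP}$.

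Our examples have growing state and input dimensions, and they contain stable uncontrollable modes. Three questions remain open: whether hardness persists with a single input, whether it persists for $N\le3$, and whether CVaR itself can be approximated within every fixed factor $1+\epsilon_0$ in polynomial time.
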